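# Exact Domain Generalization and Disentanglement with One Domain Adaptive Layer in Analytic Latent Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagnostic model is trained on finitely many hospitals and then used at others. A common design shares everything except a domain adaptive layer on the disease-irrelevant features. We ask whether fitting the training hospitals forces such a model to be right elsewhere, when its decoder and its prior are both unknown functions. We prove that it does for real-analytic models with invertible decoders, positive densities and known, deconvolvable noise. The layer may be a diagonal or a full linear map, with any analytic prior. It may also be a coordinatewise scale and shift, if the log-prior is a polynomial, of any degree, in the adapted features.

Suppose that the hospitals are generic members of a finite-dimensional analytic family, and that the fitted layers avoid a fixed null set. If the model exactly fits $(K+1)(g+1)(n+2)$ hospitals, then it fits every hospital in the family after a change of the layer alone. Here $K$ counts the classes, $g$ the layer parameters and $n$ the latent variables. The learned disease features therefore have the same class-conditional law throughout the family. If the data follow a model of the same type whose likelihood ratios have full rank, these features are also disentangled. The prior need not be factorized or generic.

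## I. Introduction

Scanners and preprocessing differ between hospitals. The purpose of learning invariant features is that they stay invariant at a hospital that supplied no data. This is not automatic, since a flexible encoder can match finitely many distributions by accident.

Wang *et al.* [1] address mammogram classification with three latent blocks: macroscopic features $a$, microscopic features $s$ and disease-irrelevant features $z$. Their network handles $z$ with *domain adaptive layers*, which give each hospital its own normalization parameters. Their theorem uses a different structure. It requires independent coordinates from exponential families, and more classes than there are sufficient statistics in each disease block. A binary label can meet this requirement only for scalar blocks.

We ask what the adaptive layer itself guarantees. The obstacle is that the decoder and the prior have infinitely many degrees of freedom, and the learner chooses them after seeing the training hospitals. Counting their parameters gives no finite bound. We show that a few hospitals leave only boundedly many relevant degrees of freedom, and that further hospitals remove the rest.

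We make three contributions. All concern exact population fits by real-analytic models with one adaptive layer. The layer is linear, or is a scale and shift with a polynomial log-prior, and the fitted layers must avoid a fixed null set.

1. A model that fits polynomially many generic hospitals from an analytic family fits the whole family. The family is not assumed to follow the model. If $z$ is independent of the disease features and the label, as in [1], the bound does not depend on the dimension of $(s,a)$.
2. If the data follow a model of the same type, a rank condition gives disentanglement. When all latent variables are adapted, the condition is automatic. Linear layers then identify the latent variables up to a linear map for *every* positive analytic prior.
3. The number of hospitals must grow with the dimension, and the rank condition cannot be omitted.

## II. Related Work

**Identifiable Latent Models.** The closest results fall into three groups.

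(i) *Independent coordinates.* The theorem of [1] follows the exponential-family arguments of [2], [3]. Under conditional independence and variability conditions, [4] and [5] identify $q$ changing variables from $2q+1$ and $q+1$ domains, coordinatewise and as a block respectively. Analytic decoders are combined with independent, kinked sources in [6].

(ii) *Gaussian priors.* Nonlinear decoders are identified from interventions on a linear Gaussian model in [7], and from shifts of a Gaussian base law in [8]. The latter also proves extrapolation to unseen shifts. In both, the competing model is assumed Gaussian too.

(iii) *Linear decoders.* Xu *et al.* [9] allow an arbitrary dependent base law with domain-specific gains. They assume linear mixing and use $\binom{n+3}{4}$ domains.

We allow a nonlinear decoder and an unknown dependent prior together, and we treat full matrices as well as gains. For positive gains, our bound is $2(n+1)(n+2)$ domains. The price is analyticity, whereas [9] needs only second moments. We also use more domains than the results in groups (i) and (ii) typically do.

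**Domain Generalization.** Invariance penalties [10] can fail on new domains under nonlinear mixing [11]. Domain-specific normalization [12] is an architectural alternative. For analytic systems with $P$ parameters, $2P+1$ generic experiments reveal everything that can be identified [13]. Our first theorem has this form, with a bound that is independent of the size of the decoder and the prior.

Our proof borrows two tools from other subjects. Field derivations that respect given analytic functions come from transcendence theory and model theory [14], [15]. Our diversity condition is a multivariate relative of the folded Wronskian criterion [16].

## III. Methodology

**Problem Setup & Notations.** The image is $x\in\mathbb R^N$. The class $y\in\{1,\dots,K\}$ records the disease label and, if desired, discrete clinical attributes. We observe the law of $x$ given $y$ at $m$ hospitals. Class frequencies may vary between hospitals. Images are generated by
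$$x=f(v)+\epsilon,\qquad v\in\mathbb R^n .$$
A *decoder* $f$ is a real-analytic embedding with closed image. The noise is independent of $(v,y)$. It has one known law, whose characteristic function is nonzero almost everywhere.

A *hospital family* consists of a decoder $f$ and latent laws $\nu_{\theta,y}$, indexed by $\theta$ in a connected open subset $\Theta$ of a Euclidean space. Their log-densities $L_y(v;\theta)$ are real-analytic on $\mathbb R^n\times\Theta$. The *rank* of the family is
$$r=\max_{v,y}\ \dim\operatorname{span}\{\nabla_vL_y(v;\theta)-\nabla_vL_y(v;\theta'):\theta,\theta'\in\Theta\}\le n .$$

Sec. III-A defines the model and states the results. Sec. III-B explains the argument. Formal statements and proofs are in the appendices.

### A. Bayesian Network with a Domain Adaptive Layer

Write $v=(c,z)\in\mathbb R^p\times\mathbb R^q$, where $c=(s,a)$ collects the disease features, $p\ge0$ and $q\ge1$. The class generates a pair $(c,e)$ from a prior $\mu_y$ with real-analytic log-density $\ell_y$. Any dependence within this pair is allowed. A hospital with layer $T$ sets $z=T^{-1}e$. Its latent law $\mu_{T,y}$ has log-density
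$$\ell_y(c,Tz)+\log\det T, \tag{1}$$
where $\det T$ is the determinant of the linear part. The layer belongs to one of three groups $G$, of dimension $g$.

| Type | Layer | $g$ | Log-prior |
|---|---|---|---|
| (D) | $z\mapsto\gamma\odot z$, $\gamma>0$ | $q$ | any analytic function |
| (F) | $z\mapsto Bz$, $\det B>0$ | $q^2$ | any analytic function |
| (N) | $z\mapsto\gamma\odot z+\beta$, $\gamma>0$ | $2q$ | analytic, and polynomial in $z$ |

Each $G$ is a connected open subset of a vector space. Type (N) is the map applied by a normalization layer in [1].

A *model* is a pair $(f,\ell)$ of one of these types. Tildes mark a fitted model. It *fits* hospital $\theta$ with layer $T$ if it reproduces the law of $x$ given $y$ for every $y$. We require the fitted layers to be *diverse* (Definition A.1). This excludes a null set that depends on neither the data, the decoder nor the prior.

**Theorem 3.1 (Informal).** *Draw $m\ge(K+1)(g+1)(r+2)$ hospitals from a hospital family, using any joint density on $\Theta^m$. Almost surely, every model of type (D), (F) or (N) that fits them with diverse layers fits every hospital in the family with some layer.*

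**Remark 1.** The layer does not act on $\tilde c$. Hence the learned disease features of the noise-free image have the same law given $y$ at every hospital in the family. If $y$ is a binary disease label, any score computed from them has the same AUC at all these hospitals. In the network of [1], $L_y=\log p(c\mid y)+\log p(z\mid\theta)$. Then $r\le\dim z$, however many disease features there are.

For disentanglement, let the data follow a model, so that $\Theta=G$ and $L_y(\cdot;T)$ is given by (1). We use one more condition.

**(S)** At some point, the gradients of the functions $L_y(\cdot;T)-L_{y'}(\cdot;T')$, over all classes $y,y'$ and all $T,T'\in G$, span $\mathbb R^n$.

**Theorem 3.2 (Informal).** *In Theorem 3.1, suppose that the data follow a model satisfying (S), with the same type and block sizes as the fitted model. Then $\tilde c$ is an invertible function of $c$ alone, and $\tilde z$ is affine in $z$ for each $c$.*

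In this case no change of $z$, even outside the family, affects $\tilde c$.

**Remark 2.** Condition (S) always holds when $p=0$. Otherwise, take $z$ with nonzero coordinates. There is $w\ne0$ such that $w\cdot\nabla_z[\ell_y(\gamma\odot z)]$ does not depend on $\gamma$. In logarithmic coordinates on the orthant of $z$, the log-density is then affine along all lines of one direction. This contradicts integrability.

For $p>0$, dependence between the blocks can replace a large number of classes. For example, let $e\mid c\sim\mathcal N(Wc,I)$ with $W$ of rank $p$. Up to constants, the log-likelihood ratios span the functions $z_i^2$ and $z_i(Wc)_i$, so (S) holds even for $K=1$.

### B. From Training Hospitals to Unseen Hospitals

Suppose that we could move the training hospitals while keeping a fitted model. We would hold $r+2$ of them fixed, together with their fitted layers, and call them *anchors*. On a slice $\{\tilde c=\text{const}\}$, the variation $u$ of the log-prior would satisfy one linear equation relating $u(\tilde T_1z),\dots,u(\tilde T_{r+2}z)$. Diversity allows at most $r+1$ independent solutions. With enough hospitals, some hospital could therefore move in every direction while the prior stays fixed.

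We are given only one fitted model, so there is nothing to differentiate in the usual sense. We instead apply a derivation of the field $\mathbb R$ to its Taylor coefficients. For generic hospitals, enough such derivations exist, and they obey the same linear equations. Analytic continuation then reaches the whole family.

## IV. Ablation Study

We remove two of the assumptions in turn.

**Ablation on the number of hospitals.** We use a measure-preserving reparametrization, the standard source of non-identifiability [17].

**Proposition 4.1.** *Let $p=0$, $K=1$ and $1\le m\le n-1$. For every model and every $T_1,\dots,T_m\in G$, another decoder with the same prior fits these hospitals with the same layers, and there is a hospital $T\in G$ that it fits with no layer.*

*Proof.* Consider the at most $n-2$ functions $L(\cdot;T_d)-L(\cdot;T_1)$, $d\ge2$. At a point where their differentials have maximal rank, choose a subfamily whose differentials form a basis of their span. Add a function $\psi=|v-v_0|^2$, and linear functions if needed, to obtain $n-1$ functions $F_i$ with independent differentials there. Define an analytic vector field $V\not\equiv0$ by
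$$\iota_V\big(e^{L(v;T_1)}dv\big)=dF_1\wedge\dots\wedge dF_{n-1}.$$
The right side is closed, so $V$ preserves $\mu_{T_1}$. The field annihilates all the training log-likelihood ratios near the chosen point, hence everywhere. Thus it preserves every $\mu_{T_d}$. It is complete, because it is tangent to spheres.

The field $\psi V$ has the same properties, and at least one of the two fields is not affine. Some flow map $S$ is therefore not affine. The decoder $f\circ S$ fits the training hospitals. If it fitted every $T\in G$, Remark 2 and Theorem B.1 would make $S$ affine. ∎

**Ablation on the rank condition.** Let $p\ge3$ and $K=2$. Let $c\mid y\sim\mathcal N((y,0,\dots,0),I)$, with $z$ independent of $(c,y)$. Rotating $(c_2,c_3)$ by the angle $z_1$ preserves every class-conditional law at every hospital. It also mixes $z$ into the disease features. Thus Theorem 3.2 fails without (S), for any number of hospitals. The invariance in Remark 1 still holds.

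## V. Conclusion

For analytic models with one adaptive layer of the stated types, an exact fit with diverse layers on polynomially many generic hospitals extends to the whole hospital family. For a correctly specified model satisfying (S), it also separates the disease features from the others.

The results are at the population level, and they do not separate $s$ from $a$. We do not treat shifts with non-polynomial log-priors, or several adaptive layers. For gains with $p=0$ and $K=1$, the optimal number of hospitals lies between $n$ and $2(n+1)(n+2)$.

## Appendix A: Formal Description of Theorem 3.1

**Definition A.1.** Layers $T_1,\dots,T_k$ are *diverse* if
$$\det\big[u_i(T_dz)\big]_{i,d\le k}\not\equiv0$$
for all linearly independent real polynomials $u_1,\dots,u_k$ on $\mathbb R^q$.

For a fitted model, let $\tilde H=\{T\in G:\tilde\mu_{T,y}=\tilde\mu_y\text{ for all }y\}$. This is a closed subgroup. The laws $(\tilde\mu_{T,y})_y$ and the coset $\tilde HT$ determine each other.

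**Theorem A.2.** *Fix a hospital family of rank $r$, a layer group $G$ of dimension $g$, and $m\ge(K+1)(g+1)(r+2)$. For Lebesgue-almost every $(\theta_1,\dots,\theta_m)\in\Theta^m$, the following holds.*

*Let any model $(\tilde f,\tilde\ell)$ of this type fit $\theta_1,\dots,\theta_m$ with layers $\tilde T_1,\dots,\tilde T_m$, some $r+2$ of which are diverse. Then there is an analytic map $\phi:\Theta\to\tilde H\backslash G$ such that the model fits every $\theta\in\Theta$ with any layer in $\phi(\theta)$.*

We need three lemmas.

**Lemma A.3.** *Almost every tuple in $G^k$ is diverse. For diverse linear layers, the determinant is also nonzero for all linearly independent formal power series $u_1,\dots,u_k$.*

*Proof.* For distinct $\alpha_1,\dots,\alpha_k\in\mathbb N^q$, the determinant $\det[\gamma_d^{\alpha_i}]$ is a nonzero polynomial in the gains $\gamma_1,\dots,\gamma_k$. Choose positive gains at which none of these countably many polynomials vanishes. Any $k$-dimensional space of complex polynomials has a monic basis with distinct leading monomials $z^{\alpha_i}$. The coefficient of $z^{\alpha_1+\dots+\alpha_k}$ in $\det[u_i(\gamma_d\odot z)]$ is then $\det[\gamma_d^{\alpha_i}]\ne0$.

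Now fix a degree bound and complexify the parameter space. The pairs consisting of a tuple and a $k$-dimensional space of polynomials with vanishing determinant form a Zariski closed set. The Grassmannian is projective, so the projection of this set to the tuples is Zariski closed. It omits the gains just chosen, so its real points form a null set. Take the union over all degree bounds.

Finally, a $k$-dimensional space of power series has a basis whose lowest homogeneous parts are linearly independent. Linear layers preserve degrees. The determinant of these lowest parts is nonzero, and it is the lowest homogeneous part of the full determinant. ∎

A *derivation* is an additive map $D:\mathbb R\to\mathbb R$ with $D(ab)=aDb+bDa$. It need not be continuous. We apply it entrywise to vectors and coefficientwise to power series.

Let $\mathcal R$ be a $\mathbb Q$-algebra of analytic functions on an open Euclidean set $P$. Assume that it contains the coordinates and is closed under partial differentiation. We say that $D$ *respects* $\mathcal R$ at $\omega\in P$ if
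$$D(F(\omega))=dF(\omega)\,D\omega\qquad\text{for all }F\in\mathcal R.$$
It suffices to check this on algebra generators. These derivations form a real vector space. Put
$$V_\omega=\bigcap\{\ker dF(\omega):F\in\mathcal R,\ F(\omega)=0\}.$$
The next lemma uses arguments familiar from [15].

**Lemma A.4.**

1. *$V_\omega=\{D\omega: D\text{ respects }\mathcal R\text{ at }\omega\}$.*
2. *There is a connected analytic submanifold through $\omega$, with tangent space $V_\omega$ there, on which every $F\in\mathcal R$ with $F(\omega)=0$ vanishes.*
3. *Let $\mathcal R$ be countable and $P=P_1\times P_2$. For almost every $\omega_1$ and every $\omega_2$, the space $V_{(\omega_1,\omega_2)}$ projects onto the tangent space of $P_1$.*

*Proof.* (1) If $D$ respects $\mathcal R$ and $F(\omega)=0$, then $dF(\omega)D\omega=D0=0$. Conversely, let $\xi\in V_\omega$. The rule $F(\omega)\mapsto dF(\omega)\xi$ is a well-defined derivation from a subring of $\mathbb R$ into $\mathbb R$. Extend it to the fraction field, and set it to zero on a transcendence basis of $\mathbb R$ over that field. The remaining extension is algebraic and separable, so the derivation extends to $\mathbb R$.

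(2) Let $\mathfrak p=\{F\in\mathcal R:F(\omega)=0\}$. Choose $F_1,\dots,F_b\in\mathfrak p$ whose differentials at $\omega$ form a basis of the span of $\{dF(\omega):F\in\mathfrak p\}$. Let $\Sigma$ be the set where these functions vanish and have independent differentials. It is an analytic manifold with $T_\omega\Sigma=V_\omega$.

Cramer's rule, with denominators cleared, gives vector fields $Y_i$ with coefficients in $\mathcal R$ that annihilate $F_1,\dots,F_b$ and frame $T\Sigma$ near $\omega$. If $F\in\mathfrak p$, then $Y_iF\in\mathcal R$ and $Y_iF(\omega)=0$. Thus $Y_i\mathfrak p\subset\mathfrak p$. All derivatives of $F|_\Sigma$ therefore vanish at $\omega$, and $F$ vanishes on the component of $\Sigma$ through $\omega$.

(3) Only countably many manifolds $\Sigma$ arise in (2). By Sard's theorem, almost every $\omega_1$ is a regular value of all the projections $\Sigma\to P_1$. ∎

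The last lemma is a simple form of convergence of types [18].

**Lemma A.5.** *Let $e$ have a density on $\mathbb R^q$, and let $A_i$ be affine maps such that $A_ie$ converges in law. Then $(A_i)$ is bounded. If the limit law has a density, every limit point of $(A_i)$ is invertible. In particular, the matrices that send one given density to another form a compact subset of $GL_q$.*

*Proof.* If $(A_i)$ is unbounded, a subsequence of $A_i/\|A_i\|$ tends to an affine map $A\ne0$ with $Ae=0$ almost surely. This is impossible. A singular limit point would put the limit law on a hyperplane. ∎

**Proof of Theorem A.2.** There are finitely many choices of $r+2$ indices, so we may assume that the diverse layers are the first $r+2$. These hospitals are the anchors.

*Step 1: the exceptional set.* Let $\mathcal R$ be the countable algebra of functions of
$$(\theta_1,\dots,\theta_m;\ w_0,\dots,w_g,\ T_1,\dots,T_m)\in\Theta^m\times\big((\mathbb R^n)^{g+1}\times G^m\big)$$
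generated by the coordinates, the functions $L_y(w_j;\theta_d)$ and $\log\det T_d$, and all their partial derivatives. Exclude the null subset of $\Theta^m$ given by Lemma A.4(3).

Define row vectors $R_y(v;\theta)=(\nabla_vL_y(v;\theta),1)$. Let $r_y+1\le r+1$ be the largest dimension, over $v$, of their span as $\theta$ varies. By analyticity, outside another null set the anchor rows attain rank $r_y+1$ at some $v$, for each $y$. They then attain it outside a proper analytic subset $Z_y\subset\mathbb R^n$.

Neither null set depends on the fitted model.

*Step 2: removing the noise.* Take Fourier transforms and cancel the characteristic function of the noise, as in [1], [2]. The noise-free image laws then agree at the training hospitals. Their supports are the images of $f$ and $\tilde f$, so $k=f^{-1}\circ\tilde f$ is an analytic diffeomorphism.

For the rest of this proof, $(c,z)$ denotes the fitted coordinates. Put $J=\log|\det dk|$ and
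$$M_y(c,z;\theta)=L_y(k(c,z);\theta)+J(c,z),$$
$$\Phi_y(c,z;\theta,T)=M_y(c,z;\theta)-\tilde\ell_y(c,Tz)-\log\det T .$$
The model fits $\theta$ with layer $T$ exactly when $\Phi(\cdot;\theta,T)\equiv0$. The function $\Phi$ depends on $T$ only through $\tilde HT$.

The *score space* at $T$ consists of the directional derivatives of $\Phi$ in $T$, viewed as functions of $(c,z,y)$. An element of the Lie algebra has zero score at the identity exactly when its flow preserves every $\tilde\mu_y$. Hence each score space has dimension $\rho=\dim(\tilde H\backslash G)\le g$.

Suppose that $\Phi(\cdot;\theta^*,T^*)\equiv0$. Choose $\rho$ points $(c,z,y)$ at which evaluation is injective on the score space at $T^*$. By the implicit function theorem, the equations $\Phi=0$ at these points have a unique solution near $\tilde HT^*$, analytic in $\theta$ near $\theta^*$. We call it a *local candidate*.

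*Step 3: choosing slices.* A slice is a set $\{c_j\}\times\mathbb R^q$. A nonzero analytic function is nonzero on almost every slice. We can therefore choose $c_1,\dots,c_g$ successively so that restriction to these slices is injective on the score space at every $\tilde T_d$. Using points on these slices, define a local candidate $\phi_d$ near each $\theta_d$.

Next choose $c_0$ with the following property, which again holds for almost every choice:

$$\text{if }\Phi(\cdot;\theta,\phi_d(\theta))\text{ vanishes on slice }c_0\text{ for all }\theta\text{ near }\theta_d,\text{ then it vanishes on all slices.}\tag{2}$$

We also require that none of the $g+1$ slices lies in any $k^{-1}(Z_y)$.

A subscript $j$ will denote restriction to slice $c_j$, expanded as a power series at $z=0$. Put $w_j=k_j(0)$.

*Step 4: differentiating the fit.* Let $\mathcal D_0$ be the space of derivations that respect $\mathcal R$ at $((\theta_d),(w_j),(\tilde T_d))$ and satisfy $D\theta_d=0$ for all anchors. By Step 1 and Lemma A.4(1), the linear map
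$$D\mapsto(D\theta_d)_{d>r+2} \tag{3}$$
is onto.

For $D\in\mathcal D_0$, define
$$N_{j,y}(z;\theta)=R_y(k_j(z);\theta)\cdot\big(Dk_j(z),\,DJ_j(z)\big).$$
This is a formal series in $z$ whose coefficients are analytic in $\theta$. Apply $D$ to the Taylor expansion
$$L_y(k_j(z);\theta_d)=\sum_\alpha\frac{\partial_v^\alpha L_y(w_j;\theta_d)}{\alpha!}\,(k_j(z)-w_j)^\alpha$$
and to the corresponding expansions of the $\theta$-derivatives. Each coefficient is a finite sum. The Leibniz rule and the chain rule for $\mathcal R$ give, for every multi-index $\kappa$,
$$D\big[\partial_\theta^\kappa M_{j,y}(z;\theta_d)\big]=\nabla_\theta\partial_\theta^\kappa M_{j,y}(z;\theta_d)\cdot D\theta_d+\partial_\theta^\kappa N_{j,y}(z;\theta_d). \tag{4}$$

*Step 5: using the anchors.* Let $\mathcal D_1\subset\mathcal D_0$ be defined by $D\tilde T_d=0$ for all anchors. Its codimension is at most $g(r+2)$. For $D\in\mathcal D_1$, put $u_{j,y}=D\tilde\ell_{j,y}$.

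Each coefficient of $\tilde\ell_{j,y}(Tz)$ is a polynomial over $\mathbb Q$ in the entries of $T$ and finitely many coefficients of $\tilde\ell_{j,y}$. This holds because $T$ is linear in types (D) and (F), and $\tilde\ell_{j,y}$ is a polynomial in type (N). Applying $D$ to the fit at an anchor therefore gives
$$N_{j,y}(z;\theta_d)=u_{j,y}(\tilde T_dz),\qquad d\le r+2. \tag{5}$$

Fix $j$ and $y$. Over the fraction field of $\mathbb R[[z]]$, the matrix with rows $R_y(k_j(z);\theta_d)$, $d\le r+2$, has rank at most $r+1$. By (5), its column space contains the vector $(u_{j,y}(\tilde T_dz))_{d\le r+2}$ for every $D\in\mathcal D_1$. Any $r+2$ such vectors thus have determinant zero.

Diversity now shows that the real linear map $D\mapsto u_{j,y}$ has rank at most $r+1$. Here we use Lemma A.3 for types (D) and (F). In type (N), $u_{j,y}$ is a polynomial and Definition A.1 applies directly.

Let $\mathcal D_2\subset\mathcal D_1$ be defined by $u_{j,y}=0$ for all $j,y$. Its codimension in $\mathcal D_0$ is at most
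$$C=g(r+2)+K(g+1)(r+1)<m-(r+2). \tag{6}$$

For $D\in\mathcal D_2$, equation (5) says that $N_{j,y}$ vanishes at the anchors. Since slice $c_j$ does not lie in $k^{-1}(Z_y)$, the anchor rows have the maximal rank $r_y+1$ over the fraction field. They therefore span $R_y(k_j(z);\theta)$ for every $\theta$. Hence
$$N_{j,y}(z;\theta)=0\qquad\text{for all }\theta\in\Theta,\ D\in\mathcal D_2. \tag{7}$$

*Step 6: one hospital moves freely.* The image of $\mathcal D_2$ under (3) has codimension at most $C$. If its projection to each of the $m-(r+2)$ factors were proper, its codimension would be at least $m-(r+2)$. By (6), there is thus an index $d$ for which $D\theta_d$ takes every value as $D$ ranges over $\mathcal D_2$.

Let $\mathcal S$ be the $\mathbb Q$-algebra on $\Theta\times G$ generated by the coordinates, the $z$-coefficients of all $\Phi_{j,y}$, and all their partial derivatives. Every $D\in\mathcal D_2$ respects $\mathcal S$ at $(\theta_d,\tilde T_d)$:

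- for the terms coming from $M$, use (4) and (7);
- for the terms coming from $\tilde\ell$, use $u_{j,y}=0$;
- for $\log\det T$, use the definition of $\mathcal R$.

All coefficients of $\Phi_{j,y}$ vanish at $(\theta_d,\tilde T_d)$. By Lemma A.4(1) and (2), they vanish on a submanifold whose projection to $\Theta$ is a submersion at this point. A local section gives an analytic map $T(\theta)$ with $T(\theta_d)=\tilde T_d$. By analyticity in $z$, the function $\Phi(\cdot;\theta,T(\theta))$ vanishes on all $g+1$ slices.

Uniqueness of the local candidate gives $\tilde HT(\theta)=\phi_d(\theta)$. By (2), $\Phi(\cdot;\theta,T(\theta))$ vanishes everywhere. The model thus fits an open set of hospitals.

*Step 7: all hospitals.* Let $\Omega\subset\Theta$ be the set of hospitals that the model fits, and let $\phi(\theta)$ be the unique coset that fits $\theta\in\Omega$. The true laws are continuous in $\theta$ in total variation, by Scheffé's lemma. The group $G$ is closed among invertible affine maps. Lemma A.5 therefore shows that $\Omega$ is closed and $\phi$ is continuous.

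Near any point of $\Omega$, the map $\phi$ agrees on $\Omega$ with a local candidate $\phi^*$. There $\Omega$ is the common zero set of the analytic functions $\theta\mapsto\Phi_y(c,z;\theta,\phi^*(\theta))$. The interior of $\Omega$ is therefore closed in $\Theta$. It is nonempty by Step 6, and $\Theta$ is connected. Hence $\Omega=\Theta$, and $\phi$ is analytic. ∎

## Appendix B: Formal Description of Theorem 3.2

Theorem 3.2 follows from Theorem A.2, with $\Theta=G$, and the next statement.

**Theorem B.1.** *Let $(f,\ell)$ and $(\tilde f,\tilde\ell)$ be models of the same type with the same $p$ and $q$. Suppose that the first satisfies (S), and that the second fits every hospital $T\in G$ of the first. Write $(\tilde c,\tilde z)=h(c,z)$, where $h=\tilde f^{-1}\circ f$. Then $\tilde c=\eta(c)$ for an analytic diffeomorphism $\eta$, and*

- *in type (D), $\tilde z_{\pi(i)}=\lambda_i(c)z_i$;*
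- *in type (F), $\tilde z=\lambda(c)\Lambda_0z$;*
- *in type (N), $\tilde z_{\pi(i)}=\lambda_iz_i+b_i$.*

*Here $\pi$ is a permutation, $\Lambda_0$ is an invertible matrix, and the scalar factors never vanish.*

*Proof.* By Steps 2 and 7 above, $h$ is an analytic diffeomorphism and
$$h_*\mu_{T,y}=\tilde\mu_{\phi(T),y}\qquad\text{for all }T,y, \tag{8}$$
with $\phi$ analytic as a map to cosets. We use (S) in the following form.

$(\ast)$ *An analytic vector field that preserves every $\mu_{T,y}$ is zero.*

Indeed, it annihilates every log-likelihood ratio, so it vanishes on a nonempty open set.

**Types (D) and (F).** Let $(c,e)\sim\mu_y$ and $(\tilde c,\tilde e)\sim\tilde\mu_y$.

*Step 1: linearizing at $z=0$.* Fix $B\in G$ and apply (8) to $B/\varepsilon$. For some $A_\varepsilon\in G$ and every $y$,
$$h(c,\varepsilon B^{-1}e)\overset{d}=(\tilde c,A_\varepsilon\tilde e).$$
As $\varepsilon\to0$, the left side tends to a law whose support is the $p$-dimensional manifold $h(\mathbb R^p\times\{0\})$. By Lemma A.5, $A_\varepsilon$ is bounded. A limit point $A_0$ gives the support $\mathbb R^p\times\operatorname{range}A_0$, so $A_0=0$. Thus $h(c,0)=(\eta(c),0)$ for a diffeomorphism $\eta$, and $\Lambda(c)=\partial_z\tilde z(c,0)$ is invertible.

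Put $h_0(c,z)=(\eta(c),\Lambda(c)z)$. Divide the second components by $\varepsilon$ and apply Lemma A.5 again. This gives $A(B)\in G$ with
$$h_0(c,B^{-1}e)\overset{d}=(\tilde c,A(B)\tilde e)\qquad\text{for every }y. \tag{9}$$

Both sides of (9) have continuous densities, which therefore agree pointwise. Fix $y$. For almost every $c$, the function $\exp\ell_y(c,\cdot)$ is integrable. For such $c$ and every $B$, the matrix
$$Q_c(B)=A(B)^{-1}\Lambda(c)B^{-1}$$
sends the law of $e$ given $c$ to the law of $\tilde e$ given $\tilde c=\eta(c)$. By Lemma A.5, it stays in a compact subset of $GL_q$ as $B$ varies.

In type (D), suppose that column $i$ of $\Lambda(c)$ has two nonzero entries. Let $B^{-1}$ multiply coordinate $i$ by a number tending to infinity. Since $A(B)$ is diagonal, two rows of $Q_c(B)$ become parallel in the limit. This contradicts compactness. So $\Lambda(c)$ is a permutation matrix times a diagonal matrix. By continuity this holds for all $c$, with one permutation.

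In type (F), the matrices
$$Q_{c_1}(B)^{-1}Q_{c_2}(B)=B\,\Lambda(c_1)^{-1}\Lambda(c_2)\,B^{-1}$$
are bounded over $B$. A matrix with bounded conjugates is scalar: diagonal conjugations rule out off-diagonal entries, and shears rule out unequal diagonal entries. Hence $\Lambda(c)=\lambda(c)\Lambda_0$.

It remains to prove that $h=h_0$.

*Step 2: the score spaces agree.* Let $H\subset G$ be the stabilizer of $(\mu_y)_y$. It is compact by Lemma A.5, so it is trivial in type (D). In type (F), $h_0$ conjugates the action of $B$ on $z$ to that of $\Lambda_0B\Lambda_0^{-1}$. By (9) with $B=I$, a conjugate of $H$ then lies in $\tilde H$. In both cases $\dim\tilde H\ge\dim H$.

Differentiating (8) shows that the true score space at $B$ lies in the fitted score space at $\phi(B)$, pulled back by $h$. Their dimensions are $g-\dim H$ and $g-\dim\tilde H$. They are therefore equal.

*Step 3: the dilations agree.* Let $E=(0,z)$ be the true dilation field. Let $\tilde E$ be the fitted dilation field $(0,\tilde z)$, written in true coordinates. For a vector field $Y$, put
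$$\sigma(Y)=(\operatorname{div}Y+Y\cdot\nabla\ell_y)_y .$$
Write $B_*$ for push-forward by $(c,z)\mapsto(c,Bz)$. By Step 2, all the functions $\sigma(B_*\tilde E)$ lie in one finite-dimensional space, the true score space at the identity.

Dilations commute with every fitted layer. Hence the law of $\sigma(B_*\tilde E)_y$ under $\mu_y$ is the law of the fitted dilation score under $\tilde\mu_y$. It does not depend on $B$. It follows that $\sigma(B_*\tilde E)$ is bounded in that finite-dimensional space. Otherwise a normalized subsequence would converge to a nonzero analytic function that vanishes almost surely.

Expand $\tilde E=\sum_iE_i$ in a Taylor series in $z$. Here the $c$-component of $E_i$ is homogeneous of degree $i$ in $z$, and its $z$-component is homogeneous of degree $i+1$. Since $h(c,0)=(\eta(c),0)$, the field $\tilde E$ vanishes at $z=0$, and the $z$-derivative of its $z$-component there is $I$. Thus $E_{-1}=0$ and $E_0=E$.

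For $t>0$, as power series in $z$,
$$\sigma\big((B/t)_*\tilde E\big)=\sum_{i\ge0}t^i\,\sigma(B_*E_i).$$
The $i$-th term vanishes to order at least $i$ at $z=0$. Each Taylor coefficient at $(c,0)$ is therefore a polynomial in $t$. It is bounded, so it is constant. Hence $\sigma(B_*E_i)=0$ for all $i\ge1$ and all $B$. This says that $E_i$ preserves every $\mu_{B,y}$, and $(\ast)$ gives $E_i=0$.

We conclude that $\tilde E=E$, so $h$ commutes with dilations:
$$\tilde c(c,tz)=\tilde c(c,z),\qquad \tilde z(c,tz)=t\,\tilde z(c,z).$$
Letting $t\to0$ gives $h=h_0$.

**Type (N).** An increasing map of the line is determined by its action on one continuous law with full support. The stabilizers are therefore trivial. After replacing $\tilde\mu$ by $\tilde\mu_{\phi(\mathrm{id})}$, we may assume that $\phi(\mathrm{id})=\mathrm{id}$.

Let $T^{-1}$ tend to the map that sets $z_i=t$ and keeps the other coordinates. The true law tends to one with support $\{z_i=t\}$. By (8) and Lemma A.5, the image of this hyperplane under $h$ is a set on which some coordinates of $\tilde z$ are fixed and all other coordinates are free. Its dimension is $n-1$, so it is a hyperplane $\{\tilde z_j=t'\}$.

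Since $h$ preserves disjointness and intersection, $j=\pi(i)$ does not depend on $t$, and $\pi$ is a permutation. Hence $\tilde z_{\pi(i)}=\chi_i(z_i)$ for diffeomorphisms $\chi_i$ of the line.

By (8), the increasing maps $\chi_iT_i\chi_i^{-1}$ and $\phi(T)_{\pi(i)}$ send the same marginal law to the same marginal law. They are therefore equal. In particular, $\phi$ is a homomorphism. Translations are commutators of increasing affine maps, and every such commutator is a translation. So $\chi_i$ conjugates translations to translations. Thus $\chi_i(z+t)-\chi_i(z)$ does not depend on $z$, and $\chi_i$ is affine.

Finally, let $\tau_t$ translate $z_i$ by $t$. By (8) and the homomorphism property, both $\tau_t$ and $h^{-1}\phi(\tau_t)h$ send $\mu_{T,y}$ to $\mu_{T\tau_t^{-1},y}$. The difference of their generators preserves every $\mu_{T,y}$, so it is zero by $(\ast)$. Hence $h\tau_t=\phi(\tau_t)h$, and $\tilde c$ does not depend on $z_i$. This holds for every $i$, so $\tilde c=\eta(c)$. ∎
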